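# A Dichotomy for Universality of the Local Marginal Polytope with Hard and Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

*Průša and Werner proved that the LP relaxation of the min-sum problem with 3 labels can represent every polytope. We determine exactly which interactions have this property. Fix a finite set of interactions, of any arities, over any label set, and with infinite values allowed, and leave the unary weights free. If the interactions express the 1-in-3 relation on a tree, then every polytope is representable in linear time and the LP relaxation is as hard as any linear program. Otherwise universality fails, and the LP relaxation with polynomially bounded integer weights can be solved in almost linear time.*

## 1. Introduction

In the *min-sum problem*, we assign labels from a finite set $K$ to objects so as to minimize a sum of functions, each depending on a few objects. Infinite values express hard constraints. The standard LP relaxation of this problem is a linear optimization over the *local marginal polytope* [17].

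Průša and Werner [12] showed that every polytope is, up to scale, a coordinate-erasing projection of a face of a local marginal polytope with 3 labels, computable in linear time. In applications, the unary weights come from data while the other interactions are multiples of a few fixed functions. We call such a finite set of functions a *language* $\Gamma$, and we decide for every language whether universality survives.

The answer depends on one condition, made precise in §2. We say that $\Gamma$ has a *tripod* if the optimal labelings of some acyclic instance, restricted to three objects, form the 1-in-3 relation.

**Theorem 1.** *Let $\Gamma$ have a tripod. Every nonempty polytope is, up to scale, a coordinate-erasing projection of the optimal face of the LP relaxation of a $\Gamma$-instance. The instance has bounded degree, and its unary weights and multipliers lie in a fixed finite set of integers. It can be computed in time $O(L)$, or in time $O(L+mn)$ if it is required to be planar. Moreover, every linear program reduces in linear time to the LP relaxation of $\Gamma$-instances.*

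Here the polytope is given by $m$ equations in $n$ non-negative variables, and $L$ is the length of their sparse description (§3). All constants may depend on $\Gamma$.

**Theorem 2.** *Let $\Gamma$ have no tripod. The LP relaxation of a $\Gamma$-instance of size $N$ can be solved by $O(N)$ arithmetic operations and at most $|K|-1$ minimizations of a sum of $O(N)$ submodular functions, each of $O(1)$ Boolean variables. If the multipliers and the finite unary weights are integers of magnitude $N^{O(1)}$, this takes randomized time $N^{1+o(1)}$.*

**Theorem 3.** *Let $\Gamma$ have no tripod. Whenever the LP relaxation of a $\Gamma$-instance has a finite optimum, it has an optimal solution in which every non-zero unary pseudomarginal equals $1/q$ for an integer $q\le 2^{|K|-1}$. For every $K$, this bound is attained by some language without a tripod. Furthermore, some one-point polytope is not a scaled coordinate-erasing projection of the optimal face of any $\Gamma$-instance.*

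The closest earlier results concern particular families. Universality was extended to Potts interactions [14], to planar graphs in quadratic time [13, 14], and to the relaxations of several other NP-hard problems [15]. On the easy side, network flow solves the pairwise relaxation with two labels [7], and with more labels if every interaction is submodular or supermodular [8]. The known classifications of languages [10, 11] answer different questions, namely when the relaxation is tight and when the discrete problem is tractable.

Our encoding (§3–§5) adapts the constructions of [12, 14, 15]. The main work is the converse (§6–§7). Hard constraints destroy half-integrality there, and we replace it by a recursive decomposition of the label sets.

## 2. The local marginal polytope

Let $|K|\ge2$ and $\overline{\mathbb Q}=\mathbb Q\cup\{\infty\}$, with $0\cdot\infty=0$. A *language* $\Gamma$ is a finite set of functions $K^r\to\overline{\mathbb Q}$, where $r$ may vary. A *$\Gamma$-instance* has a set $V$ of *objects*, with arbitrary unary weights $g_u\colon K\to\overline{\mathbb Q}$, and a set $E$ of *terms*. A term $t$ applies a function $g_t=w_tf_t$ to a tuple of distinct objects, where $f_t\in\Gamma$ and the *multiplier* $w_t$ is a positive rational. The task is to minimize the sum of all $g_u$ and $g_t$ over $K^V$.

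The *size* of the instance is $N=|V|+|E|$. The words acyclic, planar, connected and degree refer to the incidence graph of objects and terms.

The local marginal polytope consists of the probability distributions $\mu_u$ and $\mu_t$, called *pseudomarginals*, such that the marginals of each $\mu_t$ are the distributions $\mu_u$ of its objects. The LP relaxation minimizes $\langle\mathbf g,\boldsymbol\mu\rangle$ over this polytope. When the optimum is finite, the minimizers form the *optimal face*. For an acyclic instance, they are exactly the marginals of distributions on optimal labelings [17].

Let $f\colon K_1\times\dots\times K_r\to\overline{\mathbb Q}$, and let $\operatorname{dom}f\neq\emptyset$ be the set where $f$ is finite. The *envelope* $\hat f(\mu_1,\dots,\mu_r)$ is the least expected value of $f$ under a distribution with these marginals. Eliminating the $\mu_t$, the LP relaxation minimizes
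$$\sum_{u\in V}\langle g_u,\mu_u\rangle+\sum_{t\in E}\hat g_t\big((\mu_u)_{u\in t}\big).\tag{1}$$

A *unary function* of a tuple is a finite-valued sum $\alpha(x)=\sum_i\alpha_i(x_i)$. A *cell* of $f$ is a set $\operatorname{argmin}(f+\alpha)$ with $\alpha$ unary. Real and rational $\alpha$ give the same cells. We identify tuples with their 0/1 indicator vectors, and cells with their convex hulls. The cells form a regular subdivision of $\operatorname{conv}\operatorname{dom}f$ [4]. In particular:

- faces of cells are cells;
- $\hat f$ is affine on each cell and infinite outside their union;
- the maximal cells have the same affine hull as $\operatorname{dom}f$ and are connected through common facets.

A relation $R\subseteq K^r$ is *definable* if there are an acyclic $\Gamma$-instance with finite optimum and objects $u_1,\dots,u_r$, not necessarily distinct, on which its optimal labelings take exactly the values in $R$. Infinite unary weights can here be replaced by large finite ones.

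If two acyclic instances are glued at one object and have compatible optimal labelings, then these compatible pairs are the optimal labelings of the result. Hence definable relations are closed under gluing along one coordinate, projection, restriction of coordinates to subsets, and composition and inversion of binary relations, provided the result is nonempty.

A *tripod* is a definable relation
$$\{(a_1,b_2,b_3),\ (b_1,a_2,b_3),\ (b_1,b_2,a_3)\},\qquad a_i\ne b_i.\tag{2}$$

For example, take the Potts function $[k\neq\ell]$ on three labels. After adding the unary weights $(-\frac12,-1,0)$ and $(\frac12,2,0)$, its minimizers are $(1,1),(2,3),(3,3)$. Gluing the three cyclic shifts of this instance at the first object gives a tripod. Thus Theorem 1 contains the two main theorems of [12].

## 3. The input polyhedron

Let $P=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf 0\}$, where $\mathbf A\in\mathbb Z^{m\times n}$ and $\mathbf b\in\mathbb Z^m$. Put $a_{i,n+1}=-b_i$ and $x_{n+1}=1$. The input lists the non-zero coefficients, and indices are handled at unit cost. Its length is
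$$L=m+n+\sum_{i=1}^m\sum_{j=1}^{n+1}\lceil\log_2(|a_{ij}|+1)\rceil .$$

**Lemma 4.** *The coordinates of every vertex of $P$ are at most $2^L$. If $P$ is bounded, then $\sum_{j=1}^{n+1}|a_{ij}|x_j\le2^{2L}$ for all $\mathbf x\in P$ and all $i$.*

*Proof.* The product $\prod_{i,j}(1+|a_{ij}|)$ is at most $2^L$. It bounds the absolute value of every subdeterminant of $[a_{ij}]$, and also every sum $\sum_j|a_{ij}|$. The first claim follows by Cramer's rule, and the second by convexity. □

## 4. Encoding

In this section $\Gamma$ has a tripod and $P$ is bounded.

### 4.1. Elementary constructions

Fixing one coordinate of (2) to its label $b$ leaves the relation $\{(a_i,b_j),(b_i,a_j)\}$ on the other two. Composing two of these relations gives $\{(a_i,a_1),(b_i,b_1)\}$ for $i=2,3$. By attaching these to (2), we may assume that $a_i=a$ and $b_i=b$ for all $i$.

Fix an acyclic instance with finite unary weights that defines this relation. Shift its optimum to zero, and scale its unary weights and multipliers to integers. A *variable* will be the number $\mu_u(a)$ at an object $u$ with $\mu_u$ supported on $\{a,b\}$. The LP objective of the fixed instance is non-negative, and it can be made zero exactly when its three distinguished objects carry variables with
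$$x+y+z=1.\tag{3}$$
By gluing copies of the instance, we can therefore impose any system of equations (3), each on three distinct variables. The solutions of the system in $[0,1]$ correspond to LP solutions of value zero.

Below, $t$ is a fresh variable and each $0$ is a fresh constant.

CONSTANT fixes a variable to 0 or 1 by unary weights in $\{0,1\}$.

COPY imposes $x=y$ by $x+t+0=1$ and $y+t+0=1$.

ADDITION imposes $x+y=z$ by $x+y+t=1$ and $z+t+0=1$.

CROSSING imposes $x'=x$ and $y'=y$, provided $x+y\le1$, by
$$x+y'=z,\qquad x+y=z,\qquad x'+y=z.$$
Call these equations $e_1,e_2,e_3$. Their incidence graph is the path $y',e_1,x,e_2,y,e_3,x'$ together with $z$, which is joined to each $e_i$. It is planar, with $y',x,y,x'$ in this order on the outer face. This additive crossover is known; see, e.g., [5].

### 4.2. The algorithm

Let $d=2L+1$.

1. Introduce variables $\xi_1,\dots,\xi_n$. Obtain $\xi_{n+1}=2^{-d}$ from the constant 1 by $d$ halvings, each consisting of $y+y'=z$ and $y=y'$.
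2. For each $a_{ij}\neq0$, build $|a_{ij}|\xi_j$ by Horner's rule. This needs one doubling and at most one addition of $\xi_j$ per bit.
3. For each $i$, accumulate the products with $a_{ij}>0$ in one running sum and those with $a_{ij}<0$ in another, both starting from 0. Equate the two results.

Every ADDITION gets its own three variables, which are joined to the rest by COPY. A value needed many times is passed along a path of copies. Thus every variable occurs in $O(1)$ equations (3), which bounds the degrees and the weights. Two equations share at most one variable, so no parallel terms arise.

Every solution satisfies $2^d(\xi_1,\dots,\xi_n)\in P$. Conversely, given $\mathbf x\in P$, put $\xi_j=2^{-d}x_j$. By Lemma 4, these values and all products and sums in Steps 2 and 3 lie in $[0,\frac12]$, so they extend to a solution. Hence the LP optimum is zero if and only if $P\neq\emptyset$, and in that case the optimal face projects onto $2^{-d}P$.

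### 4.3. The length of the encoding

Each step uses $O(L)$ constructions of constant size, so the time is $O(L)$.

For the planar version, draw the copies of each $\xi_j$ along a vertical line. Draw the two running sums of each equation along two horizontal lines, joined at their right ends. The halvings extend the last vertical line.

The Horner chain for $a_{ij}$ runs beside column $j$, just above row $i$, and takes its copies of $\xi_j$ without crossings. Its output crosses at most one horizontal line. So there are at most $3m(n+1)$ crossings, each between two COPY links with values at most $\frac12$. Replace each of them by CROSSING.

Finally, the instance realizing a COPY or an ADDITION is a forest with at most three terminals. It can be drawn in a disc with the terminals on the boundary in either cyclic order. We obtain a planar instance in time $O(L+mn)$.

## 5. Reducing a linear program to the LP relaxation

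Consider $\min\{\langle\mathbf c,\mathbf x\rangle\mid\mathbf x\in P\}$, where $\mathbf c$ is integral and $P$ may be unbounded. By duality, its optimal solutions are the $\mathbf x$-parts of the non-negative solutions of
$$\mathbf{Ax}=\mathbf b,\qquad \mathbf A^\top(\mathbf y^+-\mathbf y^-)+\mathbf s=\mathbf c,\qquad\langle\mathbf c,\mathbf x\rangle=\langle\mathbf b,\mathbf y^+-\mathbf y^-\rangle .$$
Let this system have $n'$ variables and length $L'$, which is linear in the input length. Require that the sum of all variables and one new slack variable be $n'2^{L'}$. This makes the solution set bounded and, by Lemma 4, preserves feasibility.

Now apply §4. If the LP optimum is zero, any optimal solution yields an optimal $\mathbf x$. Otherwise, a second call with $\mathbf c=\mathbf 0$ distinguishes an infeasible program from an unbounded one. This completes the proof of Theorem 1.

## 6. Languages without a tripod

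From now on, $\Gamma$ has no tripod. We divide every set of labels into blocks. We then write each interaction as a sum of parts acting inside blocks and one outer part, which turns out to be essentially submodular.

### 6.1. Blocks

The use of maximal partitions below is in the spirit of congruence arguments for conservative constraint satisfaction [2].

A *list* is a nonempty set $U\subseteq K$. A partition of $U$ is *definable* if its equivalence relation is. It is *maximal* if it is definable, has at least two classes, and no strictly coarser partition has both properties. Two labels lie in the same *block* of $U$ if no maximal partition separates them. The partition into singletons is definable, so a list with at least two labels has at least two blocks.

A *split* is a definable partition into two classes, called its *sides*. Choosing a side makes the split a 0/1-valued function on $U$, and the other choice complements this function.

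We will use three observations.

*Lifting.* Let $\mathcal A,\mathcal B$ be definable partitions of $U$, and let $T$ be a transversal of $\mathcal A$. Group the classes of $\mathcal A$ in the way $\mathcal B$ groups their representatives in $T$. The resulting partition is definable, because it is the composition of $\mathcal A$, $\mathcal B|_T$ and $\mathcal A$.

*Transfer.* Let $R\subseteq U\times U'$ be definable and have no isolated vertex as a bipartite graph on $U\sqcup U'$. Its components induce definable partitions of $U$ and $U'$, namely high powers of $R\circ R^{-1}$ and $R^{-1}\circ R$. Composing with $R$ and $R^{-1}$ shows that a grouping of the components is definable on $U$ if and only if it is definable on $U'$. The same therefore holds for maximality.

*Reading splits.* Let $R\subseteq K_1\times\dots\times K_r$ be definable. Choose three splits, each of one of the lists $K_i$. Then
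$$\text{the image of $R$ under these splits is not }\{100,010,001\}.\tag{4}$$
Otherwise, glue the equivalence relation of each split to its coordinate, and restrict the new coordinate to one label from each side. The three new coordinates form a tripod.

**Lemma 5.** *Let $\mathcal A$ be a definable partition of $U$ with at least two classes.*

*(a) $\mathcal A$ refines every maximal partition that has at least three classes.*

*(b) Two labels from different classes of $\mathcal A$ lie in different blocks if and only if they are separated by a maximal partition that $\mathcal A$ refines.*

*(c) Let $R$ be as in Transfer. If a block $X$ of $U$ meets two components of $R$, then $X\sqcup Y$ is a union of components for some block $Y$ of $U'$.*

*Proof.* (a) Let $\mathcal C$ be such a maximal partition. By Lifting and maximality, on each transversal of $\mathcal C$ the partition $\mathcal A$ separates either all labels or none. If $\mathcal A$ does not refine $\mathcal C$, it separates none on some transversal. Exchanging one representative leaves two unseparated labels, so $\mathcal A$ separates none on every transversal. Then $\mathcal A$ has one class, a contradiction.

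(b) The "if" part is the definition of blocks. Conversely, let a maximal partition $\mathcal C$ separate the two labels. If it has at least three classes, use (a). Otherwise lift it, using a transversal of $\mathcal A$ that contains both labels. This gives a split that separates them and that $\mathcal A$ refines.

(c) Take labels from two different components, either both in $U$ or both in $U'$. By (b) and Transfer, whether they lie in one block depends only on the two components, and the answer is the same in $U$ and $U'$. Hence $X$ contains the whole $U$-part of each component that it meets. The $U'$-parts of these components lie in one block $Y$, and $Y$ meets no other component. □

**Lemma 6.** *Every list is of one of three types:*

- *a* prime, *which has no split and a unique maximal partition, with at least three classes;*
- *a* square, *which has exactly two splits and four blocks;*
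- *a* chain, *whose splits have sides $S_1\subset\dots\subset S_q$, $q\ge0$, and whose blocks are the successive differences of $\emptyset,S_1,\dots,S_q,U$.*

*Proof.* If a maximal partition has at least three classes, the list is a prime by Lemma 5(a). So assume that all maximal partitions are splits. By (4), there are no three labels each of which is separated from the other two by a split.

Suppose that two splits $s,t$ *cross*, meaning that $(s,t)$ takes all four values. Pick one label for each value, and view these labels as a 4-cycle. Among a label and its two neighbors, $s$ and $t$ isolate the two neighbors. Hence no split separates a label from both its neighbors.

Any split therefore agrees on the four labels with one of $0,1,s,1-s,t,1-t$. Two of these six patterns differ in at least two places, so exchanging one representative cannot change the pattern. The split thus follows one pattern on all of $U$, and $U$ is a square.

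Suppose that splits exist and no two cross. Let $S_1$ be an inclusion-minimal side. Every other split has a side containing $S_1$. If two such sides $S,S'$ were incomparable, three labels from $S_1$, $S\setminus S'$ and $S'\setminus S$ would each be isolated by a split. So these sides are nested, and $U$ is a chain. □

### 6.2. Decomposing an interaction

Let $f\colon K_1\times\dots\times K_r\to\overline{\mathbb Q}$ have nonempty domain, where the $K_i$ are lists. We call $f$ *admissible* if all its cells are definable. Members of $\Gamma$ with nonempty domain are admissible. Admissibility is preserved by positive scaling and by adding unary functions. It is also preserved by restricting the lists, since the new cells are old cells, and by minimizing out variables, since the new cells are projections of old cells.

A set of tuples is *full* if every value of every coordinate occurs in it. A function is full if its domain is.

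**Lemma 7.** *Let the coordinates of $f$ be partitioned into $I$ and $J$. Suppose that the tuples of each two-element cell differ only within $I$ or only within $J$. Then $f(x)=f_1(x_I)+f_2(x_J)$ for some $f_1,f_2$.*

*Proof.* For unary functions $\alpha$ on $I$ and $\beta$ on $J$, let
$$\varphi(\alpha,\beta)=\min_x\,[f(x)+\alpha(x_I)+\beta(x_J)].$$
This function is piecewise affine. Three distinct 0/1 vectors are affinely independent, so exactly two tuples are optimal at a generic point of a facet between two pieces. By assumption, the hyperplane of that facet involves only $\alpha$ or only $\beta$.

These hyperplanes divide the $\alpha$-space and the $\beta$-space into closed chambers, and $\varphi$ is affine on each product of chambers. On such a product,
$$\varphi(\alpha,\beta)+\varphi(\alpha',\beta')=\varphi(\alpha,\beta')+\varphi(\alpha',\beta).$$
Subdividing the segments $[\alpha,\alpha']$ and $[\beta,\beta']$ and summing proves this identity everywhere. So $\varphi=\varphi_1(\alpha)+\varphi_2(\beta)$.

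The claim now follows from $f(x)=\sup_{\alpha,\beta}[\varphi(\alpha,\beta)-\alpha(x_I)-\beta(x_J)]$. The supremum is approached by heavily penalizing all labels other than those of $x$. □

Let $f$ be admissible and full. A block $X$ of $K_i$ is *matched* with a block $Y$ of $K_j$ if $x_i\in X\Leftrightarrow x_j\in Y$ for all $x\in\operatorname{dom}f$.

**Lemma 8.** *Let $\{a,b\}$ be a cell of $f$ with $a_i\ne b_i$ and $a_j\ne b_j$, where $i\neq j$.*

*(a) If $a_i,b_i$ lie in one block of $K_i$, then this block is matched with a block of $K_j$.*

*(b) If $K_i$ is a prime, then so is $K_j$, and matching is a bijection between their blocks.*

*Proof.* Add to $f$ a unary function that makes $\{a,b\}$ the set of minimizers, and minimize out all coordinates except $i,j$. This gives an admissible binary function $g$. Its domain $D$ is the projection of $\operatorname{dom}f$, and $\{(a_i,a_j),(b_i,b_j)\}$ is one of its cells.

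A cell $W$ of $g$ is the set of tight pairs of a valid system $\alpha(k)+\beta(\ell)\le g(k,\ell)$. View it as a bipartite graph, counting isolated vertices as components. We claim that *if a component $C$ of $W$ is not a component of $D$, then some larger cell merges $C$ with exactly one other component and leaves the rest unchanged.*

Some pair of $D$ has exactly one end in $C$, by symmetry its first end. On $C$, raise $\alpha$ and lower $\beta$ at the same rate until such a pair becomes tight. The new tight pairs lead from $C$ to components $C_1,\dots,C_s$. On $C_2,\dots,C_s$, raise $\alpha$ and lower $\beta$ by a small $\varepsilon>0$. Of the new tight pairs, only those leading to $C_1$ remain. This proves the claim.

Start from the two-pair cell, and apply the claim to components containing neither pair for as long as possible. In the resulting cell $W$, the two pairs lie in different components, and every other component is a component of $D$. So $W$ has no isolated vertex, and the two special components together make up one or two components of $D$. At most one further step gives a cell $W_0$ with exactly the components of $D$. Both $W$ and $W_0$ are definable.

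(a) The block $X\ni a_i,b_i$ meets both special components. By Lemma 5(c), $X\sqcup Y$ is a union of components of $W$ for some block $Y$. It contains both special components, so it is a union of components of $D$. Thus $X$ and $Y$ are matched.

(b) By Lemma 5(a), $W$ has at least three components. So $W_0$ has at least two, and its partition of $K_i$ refines the partition into blocks, again by Lemma 5(a). Transfer along $W_0$ gives a maximal partition of $K_j$ whose classes correspond to the blocks of $K_i$. It has at least three classes, which proves (b). □

Matching is an equivalence relation on the pairs $(i,X)$, where $X$ is a block of $K_i$. We call its classes *modules*. By fullness, a module has at most one block in each coordinate. The *outer function* of $f$ is defined on tuples of blocks by
$$f^\circ(X_1,\dots,X_r)=\min\{f(x)\mid x\in X_1\times\dots\times X_r\}.$$
We write a distribution on $K_i$ as $\mu_i=\sum_Xp_i(X)\nu_{iX}$, where $p_i$ is a distribution on blocks and $\nu_{iX}$ is a distribution on $X$.

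**Lemma 9.** *For each module $Z$ there is an admissible full function $f_Z$ on the product of its blocks, with the following property. If $\widehat{f^\circ}(p)=\infty$, then $\hat f(\mu)=\infty$. Otherwise, all blocks of each module $Z$ have a common mass $p_Z$, and*
$$\hat f(\mu)=\widehat{f^\circ}(p)+\sum_Zp_Z\,\hat f_Z\big((\nu_{iX})_{(i,X)\in Z}\big).\tag{5}$$

*Proof.* Let $Z=\{(i,X_i)\mid i\in I\}$, and let $J$ be the set of remaining coordinates. Restrict $f$ to $x_i\in X_i$ for $i\in I$. By Lemma 8(a), no two-element cell of this restriction changes coordinates in both $I$ and $J$. By Lemma 7, the restriction equals $f_Z(x_I)+f'(x_J)$, where we normalize $\min f_Z=0$.

Up to a constant, $f_Z$ arises by minimizing out $J$, so it is admissible. It is full because $f$ is full and the blocks of $Z$ are matched.

A block tuple in $\operatorname{dom}f^\circ$ is a disjoint union of modules. Take any $x$ in the product of its blocks, and replace the coordinates of these modules, one module at a time, by a minimizer of $f_Z$. This shows that
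$$f(x)=f^\circ(X_1,\dots,X_r)+\sum_Z f_Z(x_Z),$$
where the sum is over the modules of the block tuple and $x_Z$ is the part of $x$ on the coordinates of $Z$.

Taking expectations, and conditioning on the presence of each module, gives "$\ge$" in (5). For "$\le$", draw a block tuple from a distribution that is optimal for $p$. Then fill in each of its modules from a distribution that is optimal for the $\nu_{iX}$. The remaining assertions follow from the definitions. □

### 6.3. The outer function

A function $h\colon\{0,1\}^q\to\overline{\mathbb Q}$ is *submodular* if $h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$ for all $x,y$.

**Lemma 10.** *Let $h\colon\{0,1\}^q\to\overline{\mathbb Q}$ be full. Suppose that no cell of $h$ projects onto $\{100,010,001\}$ on three coordinates, even after complementing some of them. Then $h$ becomes submodular after complementing suitable coordinates.*

*Proof.* We first show that *the affine hull of a cell $R$ is defined by equations of the forms $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i=1-x_j$.* Group the non-constant coordinates into classes of coordinates that are equal or complementary on $R$. It suffices to find, for each class, an edge of $R$ that changes exactly this class.

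Fix a non-constant coordinate $i$. Among the edges that change $i$, take an edge $ab$ whose set $I$ of changed coordinates is minimal. A two-dimensional face of a 0/1 polytope is a parallelogram or a triangle. Consider such a face containing $ab$.

- In a parallelogram, the other edge direction vanishes on $I$, since all four vertices are 0/1 vectors.
- In a triangle $abc$, each coordinate in $I$ isolates $a$ or $b$ from the other two vertices. If both kinds occur, then by assumption no coordinate isolates $c$. The edges $ac$ and $bc$ then divide $I$ into two proper subsets, contrary to minimality. So $c$ agrees on $I$ with $a$ or with $b$.

In both cases, the equations $x_j=x_i$ or $x_j=1-x_i$ that hold on $ab$ for $j\in I$ hold on the whole face. The edge and the two-dimensional faces containing it affinely span $R$. So $I$ is the class of $i$, as required.

Apply this to the maximal cells and their facets. Since $h$ is full, each maximal cell is described by $\mathbf 0\le x\le\mathbf 1$ and by constraints of the forms
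$$x_i\le x_j,\qquad x_i+x_j\le1,\qquad x_i+x_j\ge1.\tag{6}$$
All constraints (6) are tight at the center of the cube. Thus the center lies in every maximal cell, and the smallest cell $C$ containing it is a face of each. In each description, $C$ is obtained by making all its constraints (6) tight.

Complement coordinates so that some vertex of $C$ becomes $\mathbf 0$. Then only constraints $x_i\le x_j$ occur in these descriptions. For $x,y\in\operatorname{dom}h$, a maximal cell containing $(x+y)/2$ therefore contains $x\wedge y$ and $x\vee y$, which are its threshold vectors. Hence
$$h(x\wedge y)+h(x\vee y)=2\hat h\big(\tfrac{x+y}2\big)\le h(x)+h(y).\qquad\square$$

We return to an admissible full function $f$. Two coordinates are *linked* if their lists are both primes or both squares, and matching is a bijection between their blocks that carries sides to sides. The *link equations* require the corresponding blocks of linked coordinates to have equal masses. After choosing a side of every split of every $K_i$, let $\sigma(p)$ be the vector of the masses of these sides.

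**Lemma 11.** *There are a choice of sides, a unary function $\alpha$ on blocks, and a submodular function $h$ such that*
$$\widehat{f^\circ}(p)=\begin{cases}\langle\alpha,p\rangle+\hat h(\sigma(p))&\text{if $p$ satisfies the link equations,}\\ \infty&\text{otherwise.}\end{cases}$$
*Whenever $\hat h(\sigma(p))$ is finite, sides that correspond under a link have equal masses.*

*Proof.* Suppose that $K_i$ is a prime, and let $I$ consist of $i$ and the coordinates linked to it. By Lemmas 8(b) and 7, $f=f_1(x_I)+f_2(x_J)$. The domain of $f_1^\circ$ has one tuple per block of $K_i$, so its envelope is a linear function restricted by the link equations. The function $f_2$ is admissible and full. Repeating this step, we may assume that all lists are chains or squares.

A block tuple is now determined by the values of the splits, which we call its *code*. Write $f^\circ$ plus any unary function in terms of codes, with value $\infty$ on vectors that are not codes. The cells of this Boolean function are images of cells of $f$, so Lemma 10 applies by (4). It applies likewise to the function that is 0 on the codes of a full cell of $f^\circ$ and $\infty$ elsewhere.

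*The dimension of a full cell.* Let $R$ be a full cell of $f^\circ$. Let $c$ be the number of classes of splits that are equal or complementary on $R$. Each square determines a pair of classes. Let $s$ be the number of distinct such pairs. We claim that $\dim R=c+s$.

By Lemma 10, after complementation the codes of $R$ form a sublattice containing $\mathbf 0$ and $\mathbf 1$. By Birkhoff's theorem, they are the down-sets of a partial order on the $c$ classes. The unary functions on $R$ are spanned by the constant 1, the $c$ class variables, and the $s$ products of the pairs.

Each pair is an antichain, because all four blocks of its square occur in $R$. Monomials of distinct antichains are linearly independent, since evaluating them on the down-sets that they generate gives a triangular matrix with unit diagonal. This proves the claim.

*The maximal cells.* A *side equation* has the form $p_i(S)=p_j(T)$, where $S,T$ are sides. A maximal cell is full. The side equations valid on it, the link equations and the normalizations leave at most $c+s$ free parameters, so they define its affine hull.

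A facet of a maximal cell that is not full lies in a hyperplane $p_i(X)=0$. A full facet must satisfy a new side equation, since otherwise its numbers $c$ and $s$ would be unchanged. Hence each maximal cell consists of the tuples of distributions $p$ that satisfy the link equations and some conditions on $\sigma(p)$ alone.

*The envelope.* Choose $\alpha$ so that $\langle\alpha,p\rangle=\widehat{f^\circ}(p)$ on one maximal cell. A facet shared by two maximal cells meets the relative interior of $\operatorname{conv}\operatorname{dom}f^\circ$, so it is full. The affine pieces on its two sides thus differ by a multiple of some $p_i(S)-p_j(T)$. By connectivity, $\widehat{f^\circ}(p)-\langle\alpha,p\rangle$ depends only on $\sigma(p)$ on each maximal cell.

By the description of the maximal cells, this difference is constant, possibly infinite, on the set of all $p$ that satisfy the link equations and have a given value $\sigma(p)=y$. Its minimum over that set is $\hat h(y)$, where $h$ is $f^\circ-\alpha$ written in terms of codes. Lemma 10 makes $h$ submodular for a suitable choice of sides. The last assertion holds because the equalities in question hold on $\operatorname{dom}h$. □

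## 7. Reducing the LP relaxation to submodular minimization

*Proof of Theorem 2.* Start with the lists $K_u=\operatorname{dom}g_u$. Repeatedly delete a label that occurs in no finite tuple of some incident term restricted to the current lists. This is arc consistency. It takes $O(N)$ operations and preserves all LP solutions of finite value. If a list becomes empty, the optimum is $\infty$. Otherwise all terms are admissible and full.

We solve such instances by recursion on the largest list size. For each connected component, the procedure returns the optimal value and, if this is finite, an optimal solution. If all lists are singletons, it just evaluates the objective. Otherwise it performs four steps, none of which mixes different components.

**Step 1: the inner instance.** Create an object $(u,X)$ with list $X$ and weights $g_u|_X$ for every block $X$ of every $K_u$. Its terms are the functions $(g_t)_Z$ of Lemma 9. This instance has size $O(N)$, admissible full terms, and a smaller largest list. Solve it recursively.

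Let $\Phi_C(\nu)$ be the LP objective of its connected component $C$. By Lemma 9, the objective (1) equals
$$\sum_t\widehat{g_t^\circ}(p)+\sum_Cp_C\,\Phi_C(\nu).$$
Here all blocks in $C$ have a common mass $p_C$ whenever the first sum is finite. So the recursively computed $\nu$ is optimal for every $p$. Charge $\min\Phi_C$, possibly $\infty$, as a unary weight to one block of $C$. By Lemma 11, it remains to minimize
$$\sum_u\langle\gamma_u,p_u\rangle+\sum_t\hat h_t(\sigma_t(p))\tag{7}$$
subject to the link equations, where $\gamma_u$ collects all unary weights on blocks.

**Step 2: removing the links.** In each connected component of the multigraph of links, choose a root $v$ and a spanning tree. Closed walks generate a group $G$ of permutations of the blocks of $v$. The link equations say that $p_v$ is $G$-invariant and that the other $p_u$ are its images along the tree.

Move all the weights $\gamma_u$ to the root along the tree, and average the resulting weights over $G$. This does not change (7) on feasible points. Now drop the link equations.

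Dropping them does not change the optimum. Indeed, in a solution of finite value, every link carries each side to a side of the same mass, by Lemma 11. Replace $p_v$ by its $G$-average and the other $p_u$ by the images of this average. All side masses and the objective stay the same, and the link equations hold.

**Step 3: one submodular minimization.** Each object with a prime list is now independent of the others, and we give it its cheapest block.

For any other object, the least value of $\langle\gamma_u,p_u\rangle$ for given side masses is the envelope of $\gamma_u$ written in terms of codes. This function is submodular for a suitable choice of sides. For a chain, choose nested sides, so that the codes are totally ordered. For a square, one of the two inequalities between $\gamma_{00}+\gamma_{11}$ and $\gamma_{01}+\gamma_{10}$ holds.

Introduce a variable $y_{uS}\in[0,1]$ for both sides $S$ of every split, and put $y^*_{uS}=1-y_{u,K_u\setminus S}$. We must minimize a sum $F(y)$ of envelopes of submodular functions, subject to $y=y^*$. We use the doubling argument of roof duality [7, 9].

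The envelope of a submodular function is its expected value at the threshold vector $[y\ge\theta]$, with $\theta$ uniform in $(0,1]$; this is the Lovász extension [6]. Complementing all arguments preserves submodularity. Hence $F(y)+F(y^*)$ has a 0/1 minimizer $z$, and finding it is a submodular minimization of the stated form. For every $y=y^*$, convexity gives
$$2F\big(\tfrac{z+z^*}2\big)\le F(z)+F(z^*)\le2F(y).$$
Thus the half-integral point $(z+z^*)/2$ is optimal.

Infinite values are removed in a standard way [16]. A summand with empty domain makes its component infeasible, and we discard that component. Let $M$ exceed twice the sum, over all summands, of their largest finite absolute values. In a summand $h$, treat each coordinate that is constant on the domain by a unary penalty $M$. On the other coordinates, the domain is a lattice containing $\mathbf 0$ and $\mathbf 1$. Replace $h(z)$ by
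$$h(\bar z)+M\|\bar z\|_1-M\|z\|_1,$$
where $\bar z$ is the least element of the domain above $z$.

This function is submodular, because $h+M\|\cdot\|_1$ is increasing on the domain, $\overline{z\vee z'}=\bar z\vee\bar z'$, and $\overline{z\wedge z'}\le\bar z\wedge\bar z'$. By the choice of $M$, a minimizer pays a penalty only in components whose optimum is $\infty$. So one minimization serves all components.

**Step 4: assembling the solution.** For a chain, the side masses determine $p_u$. For a square, they determine a segment of distributions, and we take a cheapest endpoint. Restore the link equations as in Step 2, and put $\mu_u=\sum_Xp_u(X)\nu_{uX}$.

Each resulting $p_u$ is *uniform on a set of blocks*. For a chain, this follows from half-integrality. For a prime, $p_u$ is uniform on an orbit. For a square, the endpoints of the segment are uniform on one or two blocks, and $G$ permutes the endpoints. Their average is thus an endpoint or the midpoint. The segment is non-degenerate only if both side masses are $\frac12$, and then its midpoint is uniform on all four blocks.

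**Complexity.** There are at most $|K|-1$ levels, each of size $O(N)$. Every term that occurs is $w_t$ times a function from a finite set depending only on $\Gamma$. By uniformity, the computed unary pseudomarginals also come from a fixed finite set. So the decompositions of §6, the required envelope values and the final optimal $\mu_t$ can be read from fixed tables. Everything except the submodular minimizations takes $O(N)$ operations.

For integer inputs of magnitude $N^{O(1)}$, all finite numbers have magnitude $N^{O(1)}$ and a common denominator depending only on $\Gamma$. Axiotis et al. [1] minimize a sum of $O(N)$ polynomially bounded integer submodular functions of bounded arity. Their running time is, up to polylogarithmic factors, that of a maximum flow with $O(N)$ arcs and polynomially bounded integer capacities. By [3], such a flow can be found with high probability in time $N^{1+o(1)}$. □

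*Proof of Theorem 3.* We show along the recursion that each non-zero $\mu_u(k)$ equals $1/q$ with $q\le2^{|K_u|-1}$. This is clear for singleton lists. If $p_u$ is uniform on $s$ blocks, each of them has at most $|K_u|-s+1$ labels. Hence $q\le s\,2^{|K_u|-s}\le2^{|K_u|-1}$.

All coordinates of the computed solution, including those of the $\mu_t$, lie in a finite set depending only on $\Gamma$. If the one-point polytope $\{(1,\lambda)\}$ is a scaled coordinate-erasing projection of an optimal face, then $\lambda$ is a ratio of two members of this set. This fails for all large integers $\lambda$.

It remains to attain the bound. Let $K=\{1,\dots,\kappa\}$. For $j<\kappa$, let $f_j$ be zero on
$$\{(k,k)\mid k<j\}\ \cup\ \{(j,\ell),(\ell,j)\mid \ell>j\}$$
and infinite elsewhere. The components of this relation are complete bipartite. So a term $f_j$ on objects $u,v$ imposes exactly
$$\mu_u(k)=\mu_v(k)\quad(k<j),\qquad \mu_u(j)=\sum_{\ell>j}\mu_v(\ell).\tag{8}$$

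Describe each $\mu_u$ by the ratios $\mu_u(k)/\sum_{\ell\ge k}\mu_u(\ell)$, where these are defined. Equations (8) say that the ratios of $u$ and $v$ agree for $k<j$ and sum to 1 for $k=j$. Replacing every ratio in $(0,1)$ by $\frac12$ therefore preserves (8), and it also preserves all supports.

In the unary pseudomarginals, the relaxation has only equations and non-negativity constraints. So the replacement preserves optimality, by complementary slackness. If there were a tripod, it would turn the solution $(\frac13,\frac13,\frac13)$ of (3) into $(\frac12,\frac12,\frac12)$, which is impossible. Hence $\{f_1,\dots,f_{\kappa-1}\}$ has no tripod.

A triangle of terms $f_j$ forces $\mu_u(j)=\sum_{\ell>j}\mu_u(\ell)$ at each of its objects. Take one triangle for each $j$, all sharing an object $u$. This forces $\mu_u=(\frac12,\frac14,\dots,2^{1-\kappa},2^{1-\kappa})$, and giving this distribution to all objects is feasible. □

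## 8. Consequences

By Theorems 1 and 3, a language is universal if and only if it has a tripod. This equivalence rests on no complexity assumption. In particular, if a language represents all polytopes by instances of any size, then it does so in linear time and with bounded weights. It also does so on planar graphs in time $O(L+mn)$, which is linear in the dense description used in [12].

Theorems 1 and 2 leave no intermediate case. For each language, either the LP relaxation with polynomially bounded weights is solvable in almost linear time, or general linear programming reduces to it in linear time. An almost linear test of whether the optimum is zero, for even one language with a tripod, would give an almost linear test of LP feasibility.

A single hard constraint can be enough for universality. For the clause $x\wedge y\Rightarrow z$, the satisfying tuples that maximize $x+y-z$ are $100$, $010$ and $111$, and they form a tripod. Hard constraints also enlarge the easy side. The language in the proof of Theorem 3 forces denominators exponential in $|K|$, yet Theorem 2 applies to it.

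The proofs use free unary weights throughout. Languages whose unary weights are also restricted are not covered.
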